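# Minimax Rates for Hidden Diffusivities in Planar Stochastic Reaction–Diffusion Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusivity estimation is studied for a reaction–diffusion system on the two-dimensional torus with analytic kinetics. Each species is driven by an independent additive noise with dispersion operator $(1-\Delta)^{-\gamma}$, $\gamma>1$. The data consist of order $N$ Fourier modes of one species, or of one linear combination of species, along a single trajectory in finite time.

Every species is assigned a depth $r$, which is read off from the mixed second derivatives of the kinetics. The minimax rate for each diffusivity is determined for parameters outside a proper algebraic set, on the event that the trajectory stays in a given compact box. At depth zero the rate is $N^{-1}$. At finite depth $r\ge1$ it is $(\ln\cdots\ln N)^{-1/(2\gamma+2)}$, with exactly $r$ logarithms. At infinite depth no consistent estimator exists.

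For bimolecular networks that consume their reactants, the depth is a graph distance, and it suffices that the diffusivities are distinct. The lower bounds hold for all smooth kinetics and all diffusivities.

## 1 Introduction

Spatiotemporal data in cell biology and ecology are often modeled by a system of stochastic partial differential equations (SPDEs)

$$\mathrm dX^i_t=\theta_i\Delta X^i_t\,\mathrm dt+f_i(X_t)\,\mathrm dt+B\,\mathrm dW^i_t,\qquad i=1,\dots,m. \tag{1.1}$$

Here $X^i$ is the concentration of the $i$-th species, $\theta_i$ is its diffusivity, and $f$ describes the reactions. Details are given in Section 2.

Typically only one species carries a marker, and only one trajectory is recorded. It is well understood that the diffusivity of the visible species can be estimated as the spatial resolution grows. The other diffusivities matter just as much: Turing's mechanism of pattern formation [Tur52] rests on the differences between them. For the planar systems specified below, we determine which diffusivities can be estimated and how fast.

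### Context and Literature

In the *spectral approach*, an increasing number of Fourier modes is observed on a fixed time interval. For linear equations, [HR95] characterizes the identifiable drift coefficients by their differential order. Dimension two is critical for a coefficient of order zero, which is estimated at a logarithmic rate. See [AR21, ATW24] for the parallel theory of local measurements. Semilinear equations are treated in [CGH11, PS20] by splitting off the linear part of the solution. Reaction terms of scalar equations are estimated in [GR23, HT23, GCZ26].

Our starting point is the treatment of *partially observed systems* in [Pas21, Section 2.6 and Chapter 6], see also [PFA+21, ABJR22]. There the diffusivity of the observed component is estimated, and in [Pas21] the results are applied to planar cell data. The diffusivity of the hidden component is not estimated. As noted in [PBS23], it falls outside the linearly parametrized framework used there. Partially observed Ornstein–Uhlenbeck processes are studied in [GG26], where coupled linear SPDEs are proposed as a next step. For linear systems with all species visible, [Sch26] proves generic identifiability, up to a time scale, from the stationary covariance.

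Rates for linear SPDEs under *measurement noise* are derived in [PR24, PR25]. Our data carry no such noise, but the last step of our estimator solves a nonlinear problem of that type.

We use several known ideas. Lemma 3.2 is a form of paralinearization [Bon81]. The statistic in Section 4.1 is a smoothed Wigner–Ville distribution [MF85]. In Section 5, each frequency band solves a linear equation with coefficients depending on the lower bands, a device used for random dispersive equations in [Bri21].

### Main Results and Outline

Our main result is Theorem 2.1. It concerns (1.1) on the two-dimensional torus with $B=(1-\Delta)^{-\gamma}$, $\gamma>1$, on the event that $X$ stays in a compact box. For analytic $f$ and generic $\theta$, it gives matching upper and lower bounds for every diffusivity. Each additional layer of nonlinear coupling between a species and the marker costs exactly one more logarithm.

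Section 2 states the theorem, and Section 3 collects regularity estimates. The estimator is constructed in Section 4, and the lower bounds are proven in Section 5. Examples follow in Section 6.

### A First Example

We explain the rates heuristically for the food chain

$$f_1=u_1(c_1-u_2),\qquad f_2=u_2(u_1-c_2-u_3),\qquad f_3=u_3(u_2-c_3),$$

where the modes $|k|^2\le N$ of $X^1$ are observed.

Locally, a fluctuation of $X^1$ with frequency $k$ relaxes at rate $\theta_1|k|^2-c_1+X^2$. It carries information of order $|k|^{-2}$ on the last term, and these contributions sum to order $\ln N$. Thus $X^2$ is seen through white noise of variance $1/\ln N$.

At spatial frequency $K$, the spectral density of $X^2$ is of order $K^{-4\gamma-4}$. Hence $X^2$ is resolved up to $K=(\ln N)^{1/(4\gamma+4)}$, which determines $\theta_2$ with error $K^{-2}$. The resolved modes of $X^2$ in turn show $X^3$ through noise of variance $1/\ln K$, which is of order $1/\ln\ln N$.

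For general kinetics the revealed fields are nonlinear functions of several species, and these have to be separated. For the lower bound, one has to show that the direct forcing by hidden species opens no faster channel.

## 2 The Setting

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ carry the normalized Lebesgue measure. Let $P_N$ project onto the Fourier modes $e^{\mathrm ik\cdot x}$ with $|k|^2\le N$, of which there are about $\pi N$. Fix $T>0$ and $\gamma>1$. This is the range of $\gamma$ used for planar equations in [Pas21, Proposition 6.6].

We consider (1.1) with $B=(1-\Delta)^{-\gamma}$ and independent cylindrical Wiener processes $W^i$ on $L^2(\mathbb T^2)$. The kinetics $f:\mathcal U\to\mathbb R^m$ is smooth on an open box $\mathcal U\subseteq\mathbb R^m$, that is, a product of open intervals. The initial condition $X_0$ is smooth and deterministic, with values in the interior of a compact box $\mathcal U_0\subset\mathcal U$. Let $\mathcal E$ be the event that the mild solution exists on $[0,T]$ and stays in $\mathcal U_0$. It has positive probability by Lemma 3.1 (v).

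For a fixed $a\in\mathbb R^m\setminus\{0\}$, the observation is

$$(P_NY_t)_{0\le t\le T},\qquad Y=a\cdot X .$$

For a set $S$ of species, define

$$S^+:=S\cup\{j:\ \partial_j\partial_{i'}f_i\not\equiv0\text{ for some }i,i'\in S\}.$$

Thus the $S\times S$ block of the Jacobian $Df$ depends only on the variables in $S^+$. Set $S_0=\{i:a_i\neq0\}$ and $S_{q+1}=S_q^+$. The *depth* of species $j$ is

$$r(j):=\inf\{q:\ j\in S_q\}\in\mathbb N_0\cup\{\infty\}.$$

In many examples, every species enters through a diagonal entry of $Df$:

**(D)** For all $q$ and $j\in S_{q+1}\setminus S_q$, there is $i\in S_q$ with $\partial_j\partial_if_i\not\equiv0$.

Write $\ln_0N=N$ and $\ln_{q+1}N=\ln(\ln_qN)$, and set

$$v_N(j):=\begin{cases}N^{-1},&r(j)=0,\\ (\ln_{r(j)}N)^{-1/(2\gamma+2)},&1\le r(j)<\infty,\\ 1,&r(j)=\infty.\end{cases}$$

A *parameter box* $\Theta$ is a product of $m$ compact intervals of positive length in $(0,\infty)$.

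**Theorem 2.1.** *Let $j\in\{1,\dots,m\}$.*

*(i) Let $f$ be real analytic and $r(j)<\infty$. There is a proper algebraic set $\mathcal Z\subset\mathbb R^m$ such that, for every parameter box $\Theta$ disjoint from $\mathcal Z$, there are estimators $\hat\theta_j^N$ with*

$$\lim_{C\to\infty}\limsup_{N\to\infty}\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(\mathcal E,\ |\hat\theta^N_j-\theta_j|\ge Cv_N(j)\big)=0. \tag{2.1}$$

*Under (D), one can take $\mathcal Z=\bigcup_{i\ne i'}\{\theta_i=\theta_{i'}\}$.*

*(ii) Let $f$ be smooth. For every parameter box $\Theta$ there is $c>0$ such that*

$$\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(\mathcal E,\ |\hat\theta-\theta_j|\ge cv_N(j)\big)>0, \tag{2.2}$$

*where the infimum runs over all estimators based on $P_NY$. If $r(j)=\infty$, this holds with $\Theta$ replaced by two fixed points of $\Theta$, so no estimator is consistent on $\mathcal E$ for all $\theta\in\Theta$.*

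**Remark 2.2.**

(i) The lower bound holds even if everything except $\theta_j$ is known. Under (D), the estimator uses only $\gamma$, $\Theta$ and a chain of indices leading to $j$. It does not need the values of $f$, $a$ or $X_0$.

(ii) The estimator does not depend on $\mathcal U_0$. Hence $\mathcal E$ can be dropped from (2.1) whenever $\inf_\theta\mathbb P_\theta(\mathcal E)\to1$ as $\mathcal U_0\uparrow\mathcal U$.

(iii) Different positive noise intensities are covered by rescaling the species, which does not change the depths.

## 3 Spatial Regularity

We first localize. Choose a smooth map $\iota(u)=(\iota_1(u_1),\dots,\iota_m(u_m))$ with bounded derivatives and relatively compact range in $\mathcal U$, equal to the identity near $\mathcal U_0$. Replace $f$ by $f\circ\iota$, and do the same with every other function that is evaluated at $X$. Nothing changes on $\mathcal E$, and the $S\times S$ block of the Jacobian still depends only on the variables in $S^+$. From now on $X$ is the global solution of the localized equation.

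Constants in $\lesssim$ are uniform in $\theta\in\Theta$, and $\asymp$ denotes bounds in both directions. For random fields, $u=O(\epsilon)$ means $\sup_t\|u_t\|_{L^p(\Omega\times\mathbb T^2)}\lesssim\epsilon$ for every $p<\infty$. We write $O_2(\epsilon)$ if this is claimed only for $p=2$.

Let $G_iu(t)=\int_0^te^{(t-t')\theta_i\Delta}u(t')\,\mathrm dt'$. We split $X=\bar X+\widetilde X$, where $\bar X$ solves (1.1) with $f=0$ and $X_0=0$, so that

$$\widetilde X^i=e^{t\theta_i\Delta}X^i_0+G_if_i(X).$$

We use the following frequency decompositions.

- $P_\Gamma$ projects onto a set $\Gamma$ of frequencies.
- $\Pi_{\le l}=P_{4^l}$ and $\Pi_l=\Pi_{\le l}-\Pi_{\le l-1}$, with $\Pi_0=\Pi_{\le0}$.
- $\Lambda_n$ is the multiplier $\varphi(k/n)$, where $0\le\varphi\le1$ is smooth, radial, equal to one near zero and supported in the unit ball.
- $\mathcal G_n$ is the $\sigma$-algebra generated by the modes $|k|\le n$ of $W$ on $[0,T]$.
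- $X^{(n)}$ is the solution driven by $\Lambda_{n/2}W$. It is $\mathcal G_{n/2}$-measurable.

**Lemma 3.1.** *Let $2<s<2\gamma$, $s\notin\mathbb N$.*

*(i) The variables $\sup_t\|X_t\|_{C^s}$, $\sup_t\|\widetilde X_t\|_{C^{s+2}}$ and $n^s\sup|X-X^{(n)}|$ have bounded moments of every order.*

*(ii) Time increments of $X$ and $\nabla X$ of length $\delta$ are $O(\delta^{1/2})$. This and the first bound in (i) also hold for $X^{(n)}$, uniformly in $n$.*

*(iii) A Fourier multiplier that is bounded by one and vanishes for $|k|<n$ maps $X$ to a field of size $O(n^{-2\gamma})$.*

*(iv) For $t>0$, the law of $X_t(x)$ is absolutely continuous.*

*(v) $\mathbb P_\theta(\sup|X-X_0|<\epsilon)>0$ for every $\epsilon>0$.*

*Proof.* For $k\ne0$, the $k$-th mode of $\bar X$ has variance $\lesssim|k|^{-4\gamma-2}$, and its increments have variance $\lesssim\delta|k|^{-4\gamma}$. Since $\gamma>1$, Gaussianity gives (ii) and (iii) for $\bar X$. The factorization method [DPZ14, Chapter 5] gives the moments of $\sup_t\|\bar X_t\|_{C^s}$.

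By the Schauder estimate, $G_i$ gains two spatial derivatives, and composition with $f$ is polynomially bounded on Hölder spaces [BCD11, Chapter 2]. Starting from the boundedness of $f$, finitely many iterations give the first two bounds in (i). Gronwall's lemma shows that $X$ is a Lipschitz function of $\bar X$ in the supremum norm, which gives the third.

Next, $\partial_t\widetilde X$ is bounded in $C^s$, which completes (ii). The arguments for $X^{(n)}$ are identical. The Fourier coefficients of $\Pi_l\widetilde X$ have $\ell^1$-norm $\lesssim2^l\|\Pi_l\widetilde X\|_{L^2}=O(2^{-l(s+1)})$. Choosing $s>2\gamma-1$ completes (iii).

The process $t\mapsto X_t(x)$ is a non-degenerate Brownian motion plus a drift that is a.s. bounded. Hence (iv) follows from [LS77, Theorem 7.4]. Finally, the constant path $X_0$ corresponds to $\bar X^i=-G_i(\theta_i\Delta X^i_0+f_i(X_0))$. This lies in the Cameron–Martin space of $\bar X$, hence in its support, which proves (v). □

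Set $\kappa:=\min(1,\gamma-1)$, so that $2+\kappa<2\gamma$.

**Lemma 3.2.** *Let $\psi\in C_b^\infty(\mathbb R^m)$.*

*(i) Let $\Gamma\subseteq\{|k|\ge n/2\}$. Let $\rho_n$ be a multiplier bounded by one that vanishes for $|k|<n/8$ and equals one within distance $n/8$ of $\Gamma$. Then*

$$P_\Gamma\big(\psi(X)-\nabla\psi(X)\cdot\rho_nX\big)=O_2(n^{-2\gamma-2-\kappa}).$$

*In particular, $P_\Gamma\psi(X)=O_2(n^{-2\gamma})$.*

*(ii) With $n=2^l$, both*

$$\Pi_l\big(\psi(X)-\nabla\psi(X)\cdot\Pi_lX\big)\quad\text{and}\quad\Pi_{\le l}\big(\psi(X)-\psi(\Pi_{\le l}X)\big)$$

*are $O_2(n^{-2\gamma-1/4})$. Moreover, $\Pi_l\widetilde X=O_2(n^{-2\gamma-2})$.*

*Proof.* Take $\epsilon>0$ small, $s$ close to $2\gamma$ and $n$ large. Put $b=\nabla\psi(X)$, $u=\Lambda_{n^{1-\epsilon}}X$ and $v=X-u=O(n^{-2\gamma(1-\epsilon)})$. Then

$$\psi(X)=\psi(u)+b\cdot v+O(n^{-4\gamma(1-\epsilon)}).$$

By Bernstein's inequality and the chain rule, the derivatives of $\psi(u)$ of order $p$ are $O(n^{p(1-\epsilon)})$. So its part at frequencies $|k|\ge n/2$ is $O_2(n^{-p\epsilon})$ for every $p$. At these frequencies we may therefore replace $\psi(X)$ by $b\cdot v$, with error $O_2(n^{-2\gamma-2-\kappa})$.

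(i) The field $v-\rho_nX$ has no frequencies within distance $n/8$ of $\Gamma$. In $P_\Gamma(b\cdot(v-\rho_nX))$ we can thus replace $b$ by $(1-\Lambda_{n/8})b=O(n^{-s})$. The result is $O_2(n^{-s-2\gamma(1-\epsilon)})$, which suffices.

(ii) We have to bound $\Pi_l(b\cdot(1-\Pi_l)v)$. The part $(1-\Lambda_{\sqrt n})b=O(n^{-s/2})$ contributes $O_2(n^{-2\gamma-1/4})$. The part $\Lambda_{\sqrt n}b$ is bounded, and it only sees the modes of $X$ within distance $\sqrt n$ of the boundary of the shell. There are $\lesssim n^{3/2}$ of them. Their total second moment is

$$\lesssim n^{3/2}n^{-4\gamma-2}+n^{-2s-4}\lesssim n^{-4\gamma-1/2}.$$

This proves the first claim. The second follows in the same way from

$$\psi(X)-\psi(\Pi_{\le l}X)=b\cdot(1-\Pi_{\le l})X+O(n^{-4\gamma}).$$

Finally, $\Pi_lf(X)=O_2(n^{-2\gamma})$, the operators $G_i$ gain a factor $n^{-2}$ on the shell, and $X_0$ is smooth. □

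## 4 Diffusivity Estimation

In this section we prove Theorem 2.1 (i). The intervals forming $\Theta$ are assumed to be disjoint. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2$ in $z=(t,x)$.

### 4.1 A Second-Order Expansion

A *weight* is a function $w=w(\lambda,\tau)\in C_c^\infty((1,2)\times(0,1))$. Define a kernel $\phi_{n,w}$ by

$$\int_{\mathbb R^2}\phi_{n,w}(\tau,y)e^{\mathrm i\xi\cdot y}\,\mathrm dy=w(|\xi/n|^2,\tau)(1+|\xi|^2)^{2\gamma}.$$

Then $|\phi_{n,w}(\tau,y)|\lesssim n^{4\gamma+2}(1+n|y|)^{-p}$ for every $p$. With $z_\pm=z\pm\frac12(\tau n^{-2},y)$, our basic statistic is

$$Q_{n,w}(u,v)(z):=\int_0^1\!\!\int_{\mathbb R^2}\phi_{n,w}(\tau,y)\,u(z_+)v(z_-)\,\mathrm dy\,\mathrm d\tau .$$

Modes $k$ of $u$ and $-k'$ of $v$ contribute to frequency $k-k'$, with the symbol evaluated at $(k+k')/2$. Let $\Gamma_n=\{7n/8\le|k|\le3n/2\}$. If $\chi$ has spatial frequencies at most $n/8$, then $\langle Q_{n,w}(u,v),\chi\rangle$ depends only on $P_{\Gamma_n}u$ and $P_{\Gamma_n}v$, and

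$$|\langle Q_{n,w}(u,v),\chi\rangle|\lesssim n^{4\gamma}\|\chi\|_\infty\|P_{\Gamma_n}u\|\,\|P_{\Gamma_n}v\|. \tag{4.1}$$

Only times within $n^{-2}$ of the support of $\chi$ enter these norms.

Weights are paired with functions of $(\lambda,\tau)$ by $(w,g)=\int_{\mathbb R^2}\int_0^1(wg)(|\xi|^2,\tau)\,\mathrm d\tau\,\mathrm d\xi$. Set

$$g_\vartheta=\frac{e^{-\vartheta\lambda\tau}}{2\vartheta\lambda},\qquad h_\vartheta=\frac{4g_\vartheta}{\lambda}\big((2\gamma+1+\vartheta\lambda\tau)^2-\vartheta\lambda\tau\big),$$

and abbreviate $g_i=g_{\theta_i}$, $h_i=h_{\theta_i}$. For $\lambda=|\xi|^2$, a direct calculation gives $h_\vartheta=|\xi|^{4\gamma}\Delta_\xi(|\xi|^{-4\gamma}g_\vartheta)$.

With $\sigma^2=\sum_k(1+|k|^2)^{-2\gamma}$, define for a function $\psi$ of the concentrations

$$\mathcal A_i\psi:=(\partial_i\psi)^2\,\partial_if_i-\frac{\sigma^2}2|\nabla\partial_i\psi|^2,$$

$$\mathcal C_i\psi:=\frac{(\partial_i\psi)^2\,\partial_if_i}{\theta_i}+2\partial_i\psi\sum_{i'\ne i}\frac{\theta_i\,\partial_{i'}f_i+\theta_{i'}\,\partial_if_{i'}}{\theta_{i'}^2-\theta_i^2}\,\partial_{i'}\psi .$$

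**Proposition 4.1.** *Let $\psi\in C_b^\infty(\mathbb R^m)$, let $w$ be a weight and let $J\subset(0,T)$ be a compact interval. For large $n$ and smooth $\chi$ supported in $J\times\mathbb T^2$ with spatial frequencies at most $n/8$,*

$$\begin{aligned}\langle Q_{n,w}(\psi(X),\psi(X)),\chi\rangle={}&\sum_i(w,g_i)\langle(\partial_i\psi)^2(X),\chi\rangle\\&+n^{-2}\sum_i\Big((w,\tau g_i)\langle\mathcal A_i\psi(X),\chi\rangle+(w,g_i/\lambda)\langle\mathcal C_i\psi(X),\chi\rangle\Big)\\&+n^{-2}\Big(\sum_i(w,h_i)\eta_{n,i}(\chi)+\langle\Xi_{n,w},\chi\rangle+R_{n,w}(\chi)\Big).\end{aligned} \tag{4.2}$$

*The terms in the last line have the following properties.*

*(i) $\mathbb E|\eta_{n,i}(\chi)|\lesssim\|\chi\|_{C^3}$ and $\mathbb E|R_{n,w}(\chi)|\lesssim n^{-\kappa}\|\chi\|_{C^3}$. If $\partial_i\psi\equiv0$, then $\eta_{n,i}=0$.*

*(ii) $\Xi_{n,w}$ is a $\mathcal G_{2n}$-measurable element of $L^2(J\times\mathbb T^2)$. It is centered given $\mathcal G_{n/2}$, and $\mathbb E[\langle\Xi_{n,w},v\rangle^2\mid\mathcal G_{n/2}]\lesssim\|v\|^2$ for all $v\in L^2(J\times\mathbb T^2)$.*

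*Proof. Step 1: A conditionally Gaussian approximation.* Let $\rho_n$ have symbol $\rho(k/n)$. Here $0\le\rho\le1$ is smooth, radial, supported in $1/2<|\xi|<2$ and equal to one for $3/4\le|\xi|\le7/4$. Put

$$Z^i=\rho_n\bar X^i,\qquad Z^{ii'}=G_iZ^{i'}.$$

These fields are independent of $\mathcal G_{n/2}$.

By Lemma 3.2 (i), in $G_i\rho_nf_i(X)$ we can replace $f_i(X)$ by $\nabla f_i(X)\cdot P_{\{|k|\ge n/4\}}X$. The operator $G_i\rho_n$ is a convolution with a kernel bounded by $Cn^2e^{-cn^2t}(1+n|y|)^{-4}$. By Lemma 3.1, moving the factor $\nabla f_i(X)$ out of the convolution costs $O(n^{-2\gamma-3})$. Since $G_i\rho_n\widetilde X=O_2(n^{-2\gamma-4})$ and $X_0$ is smooth,

$$\rho_nX^i=Z^i+\sum_{i'}\partial_{i'}f_i(X)Z^{ii'}+O_2(n^{-2\gamma-3}).$$

Now set $b_i=\partial_i\psi(X^{(n)})$, $b_{ii'}=(\partial_i\psi\,\partial_{i'}f_i)(X^{(n)})$ and

$$U=\sum_ib_iZ^i+\sum_{i,i'}b_{ii'}Z^{ii'}.$$

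Lemma 3.2 (i) and Lemma 3.1 (i) give $P_{\Gamma_n}(\psi(X)-U)=O_2(n^{-2\gamma-2-\kappa})$. By (4.1), replacing $\psi(X)$ by $U$ on the left of (4.2) only changes $R_{n,w}$. The same holds for replacing $X$ by $X^{(n)}$ on the right.

*Step 2: Fluctuations.* Define

$$\Xi_{n,w}=n^2\big(Q_{n,w}(U,U)-\mathbb E[Q_{n,w}(U,U)\mid\mathcal G_{n/2}]\big).$$

The modes of the fields $Z^i$, $Z^{ii'}$ have covariances $\lesssim n^{-4\gamma-2}e^{-cn^2|t-t'|}$. The coefficients $b_i$, $b_{ii'}$ are bounded and $\mathcal G_{n/2}$-measurable. By Parseval's identity, the conditional covariance $C_U$ of $U$ satisfies

$$\sup_z\int|C_U(z,z')|^2\,\mathrm dz'\lesssim n^{-8\gamma-4}.$$

By Wick's formula, the conditional covariance of $U(z_+)U(z_-)$ and $U(z'_+)U(z'_-)$ is a sum of two products of values of $C_U$. Its absolute integral in $z'$ is therefore $\lesssim n^{-8\gamma-4}$. Schur's test and $\|\phi_{n,w}\|_{L^1}\lesssim n^{4\gamma}$ yield (ii).

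*Step 3: Products of the coefficients.* Fix $(\tau,y)$ and let $\varrho=n^{-1}+|y|$. We claim that, up to an error $\lesssim\varrho^3\|\chi\|_{C^3}$ in $L^1(\Omega)$,

$$\int\chi(z)b_i(z_+)b_i(z_-)\,\mathrm dz=\langle b_i^2,\chi\rangle-\frac{\sigma^2\tau}{2n^2}\langle|\nabla\partial_i\psi|^2(X^{(n)}),\chi\rangle+y^TH_iy, \tag{4.3}$$

where $H_i=\frac18\int b_i^2\,\nabla_x^2\chi-\frac12\int\chi\,\nabla_xb_i\nabla_xb_i^T$. This is trivial for $\varrho\ge1$. Otherwise we use

$$2b_i(z_+)b_i(z_-)=b_i(z_+)^2+b_i(z_-)^2-(b_i(z_+)-b_i(z_-))^2 .$$

In the first two terms, move the shifts onto $\chi$ and apply Taylor's formula. This gives $\langle b_i^2,\chi\rangle$ and the first part of $H_i$.

For the last term, write $z_\pm=(t_\pm,x_\pm)$. Lemma 3.1 and the equation for $X^{(n)}$ give

$$b_i(z_+)-b_i(z_-)=y\cdot\nabla_xb_i(z_-)+\nabla\partial_i\psi(X^{(n)}(z_-))\cdot\beta+O(\varrho^2),$$

where $\beta=B\Lambda_{n/2}(W_{t_+}-W_{t_-})(x_-)$. The components of $\beta$ are independent of each other and of the past up to $t_-$. They are centered with variance $\tau n^{-2}(\sigma^2+O(n^{-2}))$.

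Square the two leading terms. The conditional mean given the past yields the remaining terms of (4.3). The centered part is $O(\varrho^2)$ and uncorrelated at times more than $n^{-2}$ apart. Its integral against $\chi$ is thus $\lesssim\varrho^2n^{-1}\|\chi\|_\infty$ in $L^2(\Omega)$. This proves (4.3).

*Step 4: The conditional mean.* Near $J$, the covariances of the Gaussian fields are stationary up to exponentially small errors. At lag $\tau n^{-2}$, the covariance $C_i(\tau,y)$ of $Z^i$ has Fourier coefficients

$$\rho(k/n)^2(1+|k|^2)^{-2\gamma}\,n^{-2}g_i(|k/n|^2,\tau).$$

Integration against $\phi_{n,w}$ produces Riemann sums of smooth compactly supported functions. By Poisson summation, they agree with their integrals to every order. Up to errors $O(n^{-4})$, we obtain

$$\iint\phi_{n,w}C_i=(w,g_i),\qquad\iint\tau\phi_{n,w}C_i=(w,\tau g_i),\qquad\iint yy^T\phi_{n,w}C_i=-\frac{(w,h_i)}{2n^2}\,\mathrm{Id}.$$

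The last identity uses two integrations by parts in $\xi$ and radial symmetry. Moreover, $\iint|\phi_{n,w}C_i|\varrho^3\lesssim n^{-3}$. Together with (4.3), this evaluates the contribution of the products $Z^iZ^i$, with $\eta_{n,i}=-\frac12\operatorname{tr}H_i$.

Next consider the products $Z^{ii'}Z^{i'}$. Up to the factor $\rho(k/n)^2(1+|k|^2)^{-2\gamma}$, the sum of the two cross-covariances of their $k$-th modes has temporal spectral density

$$\frac{2\theta_i|k|^2}{(\omega^2+\theta_i^2|k|^4)(\omega^2+\theta_{i'}^2|k|^4)}.$$

By partial fractions, this sum has the form of $C_i$ with $g_i$ replaced by $n^{-2}g_{ii'}$, where

$$g_{ii'}=\frac{2\theta_i}{\theta_{i'}^2-\theta_i^2}\,\frac{g_i-g_{i'}}{\lambda}\quad(i\ne i'),\qquad g_{ii}=\tau g_i+\frac{g_i}{\theta_i\lambda}.$$

Evaluating the coefficients at $z$ instead of $z_\pm$ costs $O(n^{-3}\|\chi\|_\infty)$. So these products contribute $n^{-2}\sum_{i,i'}(w,g_{ii'})\langle b_{ii'}b_{i'},\chi\rangle$. Products of two fields with double indices contribute $O(n^{-4}\|\chi\|_\infty)$, and all other products have conditional mean zero. Collecting the coefficients of $\tau g_i$ and $g_i/\lambda$ gives (4.2). □

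### 4.2 Observable Functions

Proposition 4.1 suggests that $\psi(X)$ reveals $\mathcal A_i\psi(X)$ and $\mathcal C_i\psi(X)$. We now show that these operations reach a species of depth $r$ in $r$ steps. In this subsection, $f$ is the original analytic function on $\mathcal U$.

Let $\Psi_0$ be the real span of $u\mapsto a\cdot u$. Let $\Psi_{q+1}$ be the real span of $\Psi_q$ and of all $\mathcal A_i\psi$, $\mathcal C_i\psi$ with $\psi\in\Psi_q$. The elements of these spaces are finite sums of products of a rational function of $\theta$ and an analytic function of $u$. Such functions form an integral domain, and "nonzero" refers to this ring.

By induction, the elements of $\Psi_q$ depend only on the $u_i$ with $i\in S_q$ and on the $\theta_i$ with $i\in S_{q-1}$, where $S_{-1}=\emptyset$. We call $i$ *active* for $\psi$ if $\partial_i\psi$ is nonzero.

**Lemma 4.2.** *If $1\le r=r(j)<\infty$, there are $\psi\in\Psi_{r-1}$ and $i$ such that $j$ is active for $\mathcal A_i\psi$ or $\mathcal C_i\psi$. Under (D), such a function is obtained from $a\cdot u$ by $r$ operations of the type $\mathcal A_i$.*

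*Proof.* By induction on $r$, every $i\in S_{r-1}$ is active for some element of $\Psi_{r(i)}$. No element of $\Psi_{r-1}$ depends on $u_j$. Put $E_{ii'}=\partial_j\partial_{i'}f_i$ for $i,i'\in S_{r-1}$. These functions do not all vanish.

If some $E_{ii}$ is nonzero, take $\psi$ for which $i$ is active. Then $\partial_j\mathcal A_i\psi=(\partial_i\psi)^2E_{ii}$ is nonzero. Under (D) this case always occurs, and necessarily $r(i)=r-1$.

Otherwise, for $\psi\in\Psi_{r-1}$,

$$\partial_j\mathcal C_i\psi=2\,\partial_i\psi\cdot\ell_i(\psi),\qquad\ell_i(\psi)=\sum_{i'\in S_{r-1}\setminus\{i\}}\frac{\theta_iE_{ii'}+\theta_{i'}E_{i'i}}{\theta_{i'}^2-\theta_i^2}\,\partial_{i'}\psi .$$

Choose $i\ne i'$ with $E_{ii'}$ nonzero, and $\psi\in\Psi_{r(i')}$ for which $i'$ is active. This $\psi$ does not depend on $\theta_{i'}$. Hence only the summand with index $i'$ involves $\theta_{i'}$. That summand is nonzero and tends to zero as $\theta_{i'}\to\infty$, so $\ell_i(\psi)$ is nonzero.

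Thus $\partial_i$ and $\ell_i$ are nonzero linear maps on $\Psi_{r-1}$. A real vector space is not the union of two proper subspaces, so both are nonzero at some $\psi$. Their product is then nonzero as well. □

The construction of the function from Lemma 4.2 involves only finitely many functions. Denote their set by $\mathcal L$, including $a\cdot u$ and the final function. If $r(j)=0$, let $\mathcal L=\{a\cdot u\}$.

If $i$ is active for $\psi\in\mathcal L$, then $\partial_i\psi(\theta,\cdot)\not\equiv0$ for $\theta$ outside a proper algebraic set. Let $\mathcal Z$ be the union of these sets and of the hyperplanes $\{\theta_i=\theta_{i'}\}$. Under (D), the elements of $\mathcal L$ do not depend on $\theta$, and only the hyperplanes are needed. From now on, $\Theta\cap\mathcal Z=\emptyset$.

### 4.3 The Estimator

We write $O_{\mathbb P}$ for bounds in probability on $\mathcal E$, uniformly over $\Theta$, in the sense of (2.1).

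For $\vartheta,\vartheta'\in\Theta$, consider two families of functions of $(\lambda,\tau)$:

(a) the $4m$ functions $g_{\vartheta_i}$, $g_{\vartheta_i}/\lambda$, $\tau g_{\vartheta_i}$, $h_{\vartheta_i}$;

(b) the $2m$ functions $g_{\vartheta_i'}$ and $(g_{\vartheta_i}-g_{\vartheta_i'})/(\vartheta_i-\vartheta_i')$, the latter read as a derivative if $\vartheta_i=\vartheta_i'$.

Each family is linearly independent, because the intervals forming $\Theta$ are disjoint. For (a), note that the last three functions equal $\lambda^{-2}e^{-\vartheta_i\lambda\tau}$ times polynomials in $\lambda\tau$ of degrees exactly $0$, $1$ and $2$.

By compactness, there is a finite-dimensional space $\mathcal W$ of weights on which each family defines independent functionals, for all $\vartheta,\vartheta'\in\Theta$. Fix a basis $(w_e)$ and a Euclidean norm on $\mathcal W$. Given a linear functional $\mathsf s$ on $\mathcal W$, the *fit* $(\hat\alpha,\hat\theta)$ is a measurable minimizer of

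$$(\alpha,\vartheta)\mapsto\Big\|\mathsf s-\sum_i\alpha_i(\cdot,g_{\vartheta_i})\Big\|_{\mathcal W^*}\qquad\text{over }\mathbb R^m\times\Theta .$$

**Lemma 4.3.** *Let $\psi\in\mathcal L$, and let $\chi_0\in C_c^\infty(0,T)$ be nonnegative and nonzero. Suppose that, as $n\to\infty$,*

$$\mathsf s(w)=\langle Q_{n,w}(\psi(X),\psi(X)),\chi_0\rangle+O_{\mathbb P}(n^{-2}),\qquad w\in\mathcal W.$$

*Then the fit satisfies $\hat\theta_i-\theta_i=O_{\mathbb P}(n^{-2})$ for every $i$ that is active for $\psi$.*

*Proof.* Let $\alpha_i=\langle(\partial_i\psi)^2(X),\chi_0\rangle$. By (4.2) and minimality,

$$\sum_i(\alpha_i-\hat\alpha_i)g_{\hat\theta_i}+\sum_i\alpha_i(g_{\theta_i}-g_{\hat\theta_i})=O_{\mathbb P}(n^{-2})\quad\text{in }\mathcal W^*.$$

The uniform independence of family (b) gives $\alpha_i|\hat\theta_i-\theta_i|=O_{\mathbb P}(n^{-2})$.

For active $i$, the zero set of the analytic function $\partial_i\psi(\theta,\cdot)$ is a Lebesgue null set. By Lemma 3.1 (iv), $\alpha_i>0$ a.s. on $\mathcal E$. The law of $X$ on the space of continuous functions is weakly continuous in $\theta$, and the conditions $\mathcal E$ and $\alpha_i\le\epsilon$ are closed in $(\theta,X)$. Hence $\theta\mapsto\mathbb P_\theta(\mathcal E,\alpha_i\le\epsilon)$ is upper semicontinuous. By Dini's theorem it decreases to zero uniformly as $\epsilon\downarrow0$. Thus $1/\alpha_i=O_{\mathbb P}(1)$. □

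**Proposition 4.4.** *Let $\psi,\psi^+\in\mathcal L$, with $\psi^+=\mathcal A_i\psi$ or $\psi^+=\mathcal C_i\psi$. Let $J,J'\subset(0,T)$ be compact intervals of positive length, with $J$ in the interior of $J'$. Assume that a statistic $\hat Y$ satisfies*

$$\|\hat Y-\psi(X)\|_{L^2(J'\times\mathbb T^2)}=O_{\mathbb P}(\epsilon)$$

*for a known sequence $\epsilon\to0$. Put $I=\ln(1/\epsilon)$. Then one can compute from $\hat Y$:*

*(i) a field $\hat Y^+$ with $\|\hat Y^+-\psi^+(X)\|_{L^2(J\times\mathbb T^2)}=O_{\mathbb P}(I^{-1/8})$;*

*(ii) an estimator with error $O_{\mathbb P}(I^{-1/(2\gamma+2)})$ for the diffusivity of every species that is active for $\psi^+$.*

*Proof.* Let $\chi_0$ be as in Lemma 4.3, supported in the interior of $J$. Let $\chi_1$ be a smooth function of time that equals one on $J$ and is supported in the interior of $J'$.

*Step 1: A pilot estimate.* Put $n_*=\epsilon^{-1/(2\gamma+2)}$. For $n\le n_*$, by (4.1) and Lemma 3.2 (i), using $\hat Y$ instead of $\psi(X)$ changes the left side of (4.2) by

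$$O_{\mathbb P}(n^{2\gamma}\epsilon)\,\|\chi\|_\infty. \tag{4.4}$$

Lemma 4.3 at frequency $n_*$ therefore gives $\check\theta\in\Theta$ with $\check\theta_{i'}-\theta_{i'}=O_{\mathbb P}(n_*^{-2})$ for all $i'$ that are active for $\psi$.

Let $w^*\in\mathcal W$ be the weight of least norm that pairs to one with $\tau g_{\check\theta_i}$ and to zero with the other members of family (a) at $\check\theta$. If $\psi^+=\mathcal C_i\psi$, use $g_{\check\theta_i}/\lambda$ in place of $\tau g_{\check\theta_i}$. We write $w^*=\sum_ec_ew_e$. The random coefficients $c_e$ are bounded.

*Step 2: Averaging over scales.* Let $\mathcal N_1$ and $\mathcal N_2$ consist of the powers of four in $[n_*^{1/4},n_*^{1/2})$ and $[n_*^{1/2},n_*^{3/4})$, respectively. Their cardinalities are $\asymp I$. Put $n_\nu=\min\mathcal N_\nu$.

Regard $[0,T]$ as a circle. Let $\mathsf P_H$ project onto the trigonometric polynomials in $(t,x)$ of degree at most $H$, where $1\le H\le I$. Define

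$$F_\nu=\mathsf P_H\Big(\frac{\chi_1}{|\mathcal N_\nu|}\sum_{n\in\mathcal N_\nu}n^2Q_{n,w^*}(\hat Y,\hat Y)\Big),\qquad\nu=1,2 .$$

Apply (4.2) to each $w_e$, with $\chi$ equal to $\chi_1$ times a trigonometric basis function. Inactive species contribute nothing to the sums in (4.2). For active species, the pairings of $w^*$ with family (a) at $\theta$ differ from the prescribed values by $O_{\mathbb P}(n_*^{-2})$.

After multiplication by $n^2$, these errors, the error (4.4) and the remainder in (4.2) are all of order $n_*^{-\kappa/4}\|\chi\|_{C^3}$. The number of test functions and their norms are bounded by powers of $I\asymp\ln n_*$. Moreover, Lemma 3.1 and Jackson's inequality give $\|(1-\mathsf P_H)\chi_1\psi^+(X)\|=O_{\mathbb P}(H^{-1/2})$. Consequently,

$$F_\nu=\chi_1\psi^+(X)+\sum_ec_e\xi_{\nu,e}+R_\nu,\qquad\|R_\nu\|=O_{\mathbb P}(H^{-1/2}), \tag{4.5}$$

where $\xi_{\nu,e}=|\mathcal N_\nu|^{-1}\sum_{n\in\mathcal N_\nu}\mathsf P_H(\chi_1\Xi_{n,w_e})$.

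Along powers of four, the $\Xi_{n,w_e}$ are martingale differences by Proposition 4.1 (ii). Hence

$$\mathbb E[\langle\xi_{\nu,e},v\rangle^2\mid\mathcal G_{n_\nu/2}]\lesssim I^{-1}\|v\|^2 \tag{4.6}$$

for every $\mathcal G_{n_\nu/2}$-measurable $v$. Also, $\xi_{1,e}$ is $\mathcal G_{n_2/2}$-measurable.

*Step 3: Proof of (i).* By (4.6), $\mathbb E\|\xi_{1,e}\|^2\lesssim H^3/I$. Choose $H=I^{1/4}$ and $\hat Y^+=F_1$.

*Step 4: Proof of (ii).* Choose $H=I$ and $K=I^{1/(4\gamma+4)}$, so that $I^{-1/2}=K^{-2\gamma-2}$. We apply the fit to

$$\mathsf s(w)=\langle Q_{K,w}(F_1,F_2),\chi_0\rangle=:\langle F_1,\mathsf TF_2\rangle .$$

For large $K$, the operator $\mathsf T$ only involves times in $J$. It is diagonal in $k$ and vanishes outside $\Gamma_K$. On each mode, its temporal kernel is $\lesssim K^{4\gamma+2}$ and supported in $|t-t'|\le K^{-2}$. Thus

$$\|\mathsf T\|_{\mathrm{op}}\lesssim K^{4\gamma},\qquad\|\mathsf T\|_{\mathrm{HS}}\lesssim K^{4\gamma+2}.$$

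In (4.5) we may replace $\psi^+(X)$ by $v=\psi^+(X^{(n_1)})$, since the difference is $O(n_1^{-2})$ and can be absorbed in $R_\nu$. The field $v$ is $\mathcal G_{n_1/2}$-measurable. By Lemma 3.2 (i) and (4.6),

$$\mathbb E\|\mathsf Tv\|^2\lesssim K^{4\gamma},\qquad\mathbb E\|\mathsf T\xi_{\nu,e}\|^2\lesssim I^{-1}\|\mathsf T\|^2_{\mathrm{HS}}\lesssim K^{4\gamma}.$$

Also $\|\mathsf TR_\nu\|=O_{\mathbb P}(K^{2\gamma})$, and the same bounds hold for $\mathsf T^*$.

Now expand $\langle F_1,\mathsf TF_2\rangle$. Every term containing some $R_\nu$ is $O_{\mathbb P}(I^{-1/2}K^{2\gamma})=O_{\mathbb P}(K^{-2})$ by the Cauchy–Schwarz inequality. The terms

$$\langle\xi_{1,e},\mathsf Tv\rangle,\qquad\langle\mathsf T^*v,\xi_{2,e}\rangle,\qquad\langle\mathsf T^*\xi_{1,e},\xi_{2,e'}\rangle$$

obey the same bound by (4.6). So does the error in replacing $v$ by $\psi^+(X)$ in $\langle v,\mathsf Tv\rangle$. Lemma 4.3 applies to $\psi^+$ at frequency $K$, and $K^{-2}=I^{-1/(2\gamma+2)}$. □

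*Proof of Theorem 2.1 (i).* If $r(j)=0$, apply Lemma 4.3 to $\psi(u)=a\cdot u$ with $n=\sqrt N/2$. The statistic only uses modes in $\Gamma_n$, which are observed.

Let $r=r(j)\ge1$. We claim that for every $\psi$ occurring at stage $q$ of the construction of $\mathcal L$, the field $\psi(X)$ can be estimated with $L^2$-error $O_{\mathbb P}((\ln_qN)^{-1/8})$ on any compact time interval in $(0,T)$.

For $q=0$ this holds because $Y-P_NY=O(N^{-\gamma})$. The property is preserved under real linear combinations. Proposition 4.4 (i) carries it from $q$ to $q+1$, since then $I\asymp\ln_{q+1}N$.

Finally, apply Proposition 4.4 (ii) to the function from Lemma 4.2, with $\epsilon=(\ln_{r-1}N)^{-1/8}$ and $I\asymp\ln_rN$. □

## 5 Lower Bounds

In this section we prove Theorem 2.1 (ii). The main point is that $L$ dyadic shells of $X^S$ can be simulated from about $\log_2L$ shells of $X^{S^+}$, without knowing any diffusivity outside $S$.

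We write $X_l=\Pi_lX$, $X_{\le l}=\Pi_{\le l}X$ and $X_{<l}=X_{\le l-1}$. Superscripts $S$ and $c$ denote the components in $S$ and in its complement. Products such as $\theta\Delta X$ are taken componentwise.

We use Pinsker's inequality and the chain rule, convexity and data processing inequality for the relative entropy $\mathrm{KL}$. We also need the following bound [Föl85], [Leh13, Proposition 1]: for a Brownian motion $W$ and an adapted drift $u$,

$$\mathrm{KL}\Big(\mathrm{Law}\Big(W+\int_0^\cdot u\,\mathrm dt\Big)\,\Big\|\,\mathrm{Law}(W)\Big)\le\frac12\,\mathbb E\int_0^T|u|^2\,\mathrm dt. \tag{5.1}$$

### 5.1 A Single Shell

Let $A(t,x)$ be a deterministic $m\times m$ matrix field, bounded by a fixed constant. Consider

$$\mathrm dz=(\theta\Delta z+\Pi_l(Az))\,\mathrm dt+B\Pi_l\,\mathrm dW,\qquad z(0)=\Pi_lX(0). \tag{5.2}$$

Let $\mathbb K_l(A_{SS})$ be the law of $z^S$ when the block $A_{Sc}$ is replaced by zero. It involves no diffusivity outside $S$.

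**Lemma 5.1.** *For large $l$, $\mathrm{KL}(\mathrm{Law}(z^S)\,\|\,\mathbb K_l(A_{SS}))\lesssim16^{-l}$.*

*Proof.* We work on $L^2(0,T;\Pi_lL^2)^m$. There $G=\operatorname{diag}(G_i)$ satisfies $\|G\|_{\mathrm{op}}\lesssim4^{-l}$ and $\|G\|_{\mathrm{HS}}\lesssim1$. The operator $\mathsf M=B^{-1}\Pi_lAB$ is bounded uniformly in $l$. Solving (5.2) by a Neumann series gives

$$B^{-1}z=(1-G\mathsf M)^{-1}\big(G\dot W+B^{-1}e^{t\theta\Delta}z(0)\big)=G\dot W+\mathsf R\dot W+\mu,$$

with $\|\mathsf R\|_{\mathrm{HS}}+\|\mu\|\lesssim4^{-l}$.

The process $z^S$ solves the equation without $A_{Sc}$, driven by

$$\zeta=\dot W^S+\mathsf M_{Sc}B^{-1}z^c .$$

This noise is Gaussian, with a mean of norm $\lesssim4^{-l}$. The terms $\dot W^S$ and $\mathsf M_{Sc}G\dot W^c$ are independent. So the covariance of $\zeta$ is $1+\mathsf E$, where

$$\|\mathsf E\|_{\mathrm{HS}}\lesssim\|G\|_{\mathrm{op}}\|G\|_{\mathrm{HS}}+\|\mathsf R\|_{\mathrm{HS}}\lesssim4^{-l}.$$

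Its entropy relative to white noise is $\frac12\|\mathbb E\zeta\|^2+\frac12\operatorname{tr}(\mathsf E-\ln(1+\mathsf E))\lesssim16^{-l}$. Data processing finishes the proof. □

### 5.2 Simulation of the High Modes

Fix $S$ and levels $M\le L$. We define a law $\mathbb Q_\theta$ for $(z_{\le M},(z_l^S)_{M<l\le L})$. The low modes of all species solve the Galerkin system

$$\mathrm dz_{\le M}=(\theta\Delta z_{\le M}+\Pi_{\le M}f(z_{\le M}))\,\mathrm dt+B\Pi_{\le M}\,\mathrm dW, \tag{5.3}$$

started at $\Pi_{\le M}X(0)$. Then $z_l^S$ is drawn successively from $\mathbb K_l(A_l(z))$, where

$$A_l(z)=(Df)_{SS}(z^S_{<l},z^c_{\le M}).$$

Among the low modes, these kernels read only $z^{S^+}_{\le M}$.

Let $j\notin S$, and let $\theta$ and $\theta'=\theta+\delta e_j$ lie in $\Theta$, with $\delta\ge0$. Let $\bar X'$ be the linear process with parameter $\theta'$, driven by the same noise as $\bar X$. For $1\le K\le2^M$, put

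$$V=(\Pi_{\le M}-P_{K^2})(\bar X-\bar X').$$

Only the modes $K<|k|\le2^M$ of species $j$ occur in $V$. They have variance $\lesssim\delta^2|k|^{-4\gamma-2}$, so $V=O(\delta K^{-2\gamma})$.

**Proposition 5.2.** *Let $M$ be large. Under $\mathbb P_\theta$, the squared total variation distance between the law of $(X_{\le M}-V,(X^S_l)_{M<l\le L})$ and $\mathbb Q_{\theta'}$ is at most a constant times*

$$\varepsilon(\delta)^2:=2^{-M/2}+\delta^2(K^4+M^C)+L\delta^2K^{-4\gamma}\mathbf 1_{\{K<2^M\}}+L2^{-4\gamma M}\mathbf 1_{\{S^+\ne S\}}.$$

*The constants do not depend on $K$, $L$, $M$ or $\delta$.*

*Proof.* We introduce an intermediate system for all species. Its low modes solve (5.3) with parameter $\theta'$. Its shells $M<l\le L$ solve (5.2) with parameter $\theta$ and matrix field $\mathbf A_l(z)$. Here $\mathbf A_l(z)$ is $Df(z_{<l})$ with the $S\times S$ block replaced by $A_l(z)$. The drift is locally Lipschitz and of linear growth, so the solution is a measurable function of the driving path.

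*Step 1: From the intermediate system to $\mathbb Q_{\theta'}$.* Given the path $z_{<l}$, shell $l$ is of the form (5.2) with independent noise. The kernel $\mathbb K_l(A_l(z))$ is the same for $\theta$ and $\theta'$, and it depends only on $(z_{\le M},z^S_{<l})$.

By convexity, averaging over the remaining coordinates of $z_{<l}$ does not increase the bound of Lemma 5.1. By the chain rule, the law of $(z_{\le M},(z^S_l)_l)$ has entropy $\lesssim\sum_{l>M}16^{-l}$ relative to $\mathbb Q_{\theta'}$.

*Step 2: From the true system to the intermediate one.* The process $X'=X_{\le L}-V$ solves the intermediate system with an additional adapted drift $u$. By (5.1), it remains to show that

$$\mathbb E\int_0^T\|u\|^2_{H^{2\gamma}}\,\mathrm dt\lesssim\varepsilon(\delta)^2,\qquad\text{where }\|u\|_{H^{2\gamma}}=\|B^{-1}u\|_{L^2}.$$

On the low modes,

$$u_{\le M}=(\theta-\theta')\Delta(P_{K^2}\bar X+\widetilde X_{\le M})+\Pi_{\le M}\big(f(X)-f(X_{\le M})\big)+\Pi_{\le M}\big(f(X_{\le M})-f(X_{\le M}-V)\big).$$

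The first term contributes $\lesssim\delta^2(K^4+M)$, by the variances of the modes of $\bar X$ and Lemma 3.2 (ii). The second contributes $\lesssim2^{-M/2}$, again by Lemma 3.2 (ii).

For the third term, note that $H^{2\gamma}$ is an algebra. On it, $f$ is locally Lipschitz with a polynomially growing constant [BCD11, Chapter 2]. In every $L^p(\Omega)$, we have $\|X_{\le M}\|_{H^{2\gamma}}\lesssim M$ and $\|V\|_{H^{2\gamma}}\lesssim\delta M$. This term therefore contributes $\lesssim\delta^2M^C$.

On a shell $l>M$,

$$u_l=\Pi_l\big(f(X)-Df(X)X_l\big)+\Pi_l\big((Df(X)-\mathbf A_l(X'))X_l\big).$$

The first term contributes $\lesssim2^{-l/2}$. For the second, we have pointwise

$$|Df(X)-\mathbf A_l(X')|\lesssim|X-X_{<l}|+|V|+|X-X_{\le M}|\mathbf 1_{\{S^+\ne S\}} .$$

Since $X_l=O(2^{-2\gamma l})$, Hölder's inequality bounds its contribution by a constant times

$$2^{-4\gamma l}+\delta^2K^{-4\gamma}\mathbf 1_{\{K<2^M\}}+2^{-4\gamma M}\mathbf 1_{\{S^+\ne S\}}.$$

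Sum over $l$, and combine both steps by Pinsker's inequality and the triangle inequality. □

Let $d(S,L)$ be the total variation distance between the laws of $(P_{K^2}X,X^S_{\le L})$ under $\theta$ and under $\theta'$.

**Corollary 5.3.** *In the situation of Proposition 5.2,*

$$d(S,L)\lesssim\varepsilon(\delta),\qquad d(S,L)\le d(S^+,M)+C\varepsilon(0).$$

*Proof.* Subtracting $V$ does not alter $(P_{K^2}X,X^S_{\le L})$. By Proposition 5.2, the law of this pair under $\theta$ is within $C\varepsilon(\delta)$ of the corresponding marginal of $\mathbb Q_{\theta'}$. Its law under $\theta'$ is within $C\varepsilon(0)$ of the same marginal. This is the first claim.

For the second, use Proposition 5.2 with $\delta=0$ at both parameters. In each case, the true law is within $C\varepsilon(0)$ of the law obtained by taking the true $X_{\le M}$ and appending shells drawn from the kernels $\mathbb K_l$. These kernels read only $X^{S^+}_{\le M}$, and they are the same for $\theta$ and $\theta'$. Applying a common kernel does not increase total variation. □

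### 5.3 Proof of Theorem 2.1 (ii)

Fix $\theta$ in the interior of $\Theta$. Let $d_N$ be the total variation distance between the laws of $(P_{K^2}X,P_NY)$ under $\theta$ and $\theta'=\theta+\delta e_j$. Put $L_0=\lceil\log_2N\rceil$ and $L_{q+1}=\lceil\log_2L_q\rceil$, so that $L_q\asymp\ln_{q+1}N$.

Given $\eta>0$, we choose $K$ and $\delta\gtrsim v_N(j)$ such that $d_N+K^{-1}\le\eta$ for large $N$.

*Depth zero.* Take $S=\emptyset$, $L=M=\lceil\log_2\sqrt N\rceil$, $K=2^M$ and $\delta=cK^{-2}$. The data are a function of $P_{K^2}X$. Corollary 5.3 gives $d_N\lesssim c+o(1)$. Choose $c$ small.

*Depth $1\le r<\infty$.* Take $K=L_{r-1}^{1/(4\gamma+4)}$ and $\delta=cK^{-2}\asymp c\,v_N(j)$. For $q\le r-1$, we have $j\notin S_q$ and $K\le2^{L_{q+1}}$.

Apply Corollary 5.3 with $(S,L,M)=(S_q,L_q,L_{q+1})$. In each case $\varepsilon(0)\to0$, because $L2^{-4\gamma M}\le L^{1-4\gamma}$. The second inequality of the corollary gives

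$$d_N\le d(S_0,L_0)\le d(S_1,L_1)+o(1)\le\dots\le d(S_{r-1},L_{r-1})+o(1).$$

At the last stage, $LK^{-4\gamma}=K^4$ and $M^C=o(K^4)$. The first inequality of the corollary gives $d(S_{r-1},L_{r-1})\lesssim c+o(1)$. Choose $c$ small.

*Infinite depth.* Take $S=S_m$, so that $S^+=S$ and $j\notin S$. With $K=2^M$ and $L=L_0$,

$$d_N^2\lesssim2^{-M/2}+\delta^2(16^M+M^C),$$

uniformly in large $N$. Fix $M$ large and then $\delta>0$ small. Neither depends on $N$.

It remains to take the event $\mathcal E$ into account. Choose compact boxes $\mathcal U_2\subset\mathcal U_1\subset\mathcal U_0$, each in the interior of the next, with the range of the initial condition in the interior of $\mathcal U_2$. By Lemma 3.1 (v),

$$p:=\mathbb P_\theta(X\text{ stays in }\mathcal U_2)>0.$$

Let $\mathcal F$ be the event that $\Lambda_KX$ stays in $\mathcal U_1$. It is determined by $P_{K^2}X$. By Lemma 3.1 (i), $\mathbb P_\theta(\mathcal F)\ge p-C/K$, and $\mathcal F\setminus\mathcal E$ has probability at most $C/K$ under both parameters.

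Any estimator $\hat\theta$ is at distance at least $\delta/2$ from $\theta_j$ or from $\theta_j'$. Therefore

$$\mathbb P_\theta\big(\mathcal E,|\hat\theta-\theta_j|\ge\delta/2\big)+\mathbb P_{\theta'}\big(\mathcal E,|\hat\theta-\theta'_j|\ge\delta/2\big)\ge p-d_N-3C/K .$$

For $\eta$ small, the right side exceeds $p/2$. This proves (2.2). □

## 6 Discussion of Examples

In all examples the noise is as in Section 2, the diffusivities range over disjoint intervals, and rates are meant in the sense of Theorem 2.1. Condition (D) holds throughout.

**Activator–inhibitor models.** Let $m=2$, and let the first species be observed. If $f$ is analytic and $\partial_1\partial_2f_1\not\equiv0$, the minimax rate for $\theta_2$ is $(\ln N)^{-1/(2\gamma+2)}$. This covers the Gray–Scott, Schnakenberg and Brusselator models, where $f_1$ contains $u_1^2u_2$. It also covers the Gierer–Meinhardt model on $\mathcal U=(0,\infty)^2$, where $f_1$ contains $u_1^2/u_2$.

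If $\partial_1\partial_2f_1\equiv0$, then $\theta_2$ cannot be estimated consistently. This is the case for FitzHugh–Nagumo kinetics with a noisy, diffusing inhibitor.

**Mass-action networks.** Suppose that every reaction has at most two reactant molecules. Suppose also that no reaction between two different species has either of them among its products. Join $i\ne i'$ by an edge if they react with each other.

Along an edge we have $\partial_{i'}\partial_if_i<0$, and otherwise $\partial_{i'}\partial_if\equiv0$. The depth is therefore the graph distance from $S_0$. In particular, the identifiable diffusivities are exactly those in the connected components that meet $S_0$.

For the chain of reactions $A_i+A_{i+1}\to\emptyset$ with $A_1$ observed, the minimax rate for $\theta_{r+1}$ is $(\ln_rN)^{-1/(2\gamma+2)}$. So every finite depth occurs.

**The food chain.** In the example from the introduction, the minimax rates for $\theta_1$, $\theta_2$ and $\theta_3$ are

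$$N^{-1},\qquad(\ln N)^{-1/(2\gamma+2)},\qquad(\ln\ln N)^{-1/(2\gamma+2)}.$$

**Linear kinetics.** Every species outside $S_0$ has infinite depth. Within this model, all positive results on hidden diffusivities are thus due to the nonlinearity.

## 7 Further Research

We close with questions that are not settled here.

- In dimension three, the heuristic from the introduction suggests the rate $N^{-\frac56(4\gamma+4)^{-r}}$ at depth $r$, for $N$ observed modes. We have not proven this.
- The exact constants and limit distributions remain open, as do the rates on the exceptional set $\mathcal Z$.
- All species are driven by noise of the same regularity. Noise-free components, as in [Pas21, Remark 3.16 and Section 6.1.3], are not covered.
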